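# A Short Proof of the Convergence Bound for Adaptive Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Yi, Shin, and Nallanathan bounded the optimality gap of adaptive semi-asynchronous federated learning (ASAFL) in terms of the staleness of its cached gradients. This work gives a short, self-contained proof of their bound, with the same constants and learning-rate range. Specifically, we regard each global update as an inexact gradient step and estimate its error by the triangle inequality in the root-mean-square norm. The argument needs smooth local losses, a Polyak–Łojasiewicz inequality for the global loss, and unbiased stochastic gradients of bounded variance. Like the original, it uses a bound on the local gradients at the global iterates, a schedule independent of the mini-batches, and a cache that holds a gradient from every client. The original data heterogeneity assumption and its error term are not needed. We also show that the bound can fail when the cache has empty entries, and that one additional term repairs it.**

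***Index Terms*—Convergence analysis, federated learning, gradient staleness, semi-asynchronous update**

## I. Introduction

In federated learning (FL), a server trains a model from gradients that clients compute on their own data. To avoid waiting for slow clients, the server can cache the latest gradient of each client and move along the average of the cache. The ASAFL scheme of Chen *et al.* [1] works in this way. Its main theoretical result, [1, Theorem 1], quantifies the cost of stale gradients and underlies the scheduling policy of that paper.

A proof of this result faces three obstacles: 1) *Local Drift*: Each client takes several steps, so its gradients are evaluated away from the global model. 2) *Staleness*: The cached gradients come from earlier global models, with no uniform bound on their age. 3) *Reused Noise*: The noise in a cached gradient may already have influenced the current model, so conditioning does not remove it.

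Earlier analyses of cached gradients fall into two groups. The first concerns FL. In [2], the latest gradients of all clients are averaged, and bounded gradients and delays control the movement of the model. The analysis in [3] covers local steps and irregular availability, provided that every client responds in the first round. Cached updates were studied for asynchronous FL in [4], and a bound involving squared staleness was derived for unreliable wireless links in [5]. The proof in [1] first establishes two drift lemmas. It then splits the change in the loss into three terms and estimates each separately, using a heterogeneity bound twice. We know of no other proof of [1, Theorem 1].

The second group views the incremental aggregated gradient method [6] as gradient descent with errors [7]. The closest short argument is that of Zhu *et al.* [8]. It treats exact component gradients without local steps, with a learning rate inversely proportional to the maximum delay, so it does not yield the bound of [1].

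We adopt the viewpoint of [7], [8], together with the standard descent inequality for inexact gradients [9], [10]. Adding root-mean-square errors by Minkowski's inequality is also a known device; see, e.g., [11]. Our observation is that one estimate in this norm, for a single local run, overcomes all three obstacles. Table I compares the resulting proof with the original. The contributions are as follows:

- We prove the bound of [1, Theorem 1] under the conditions used in its original proof, including a cache without empty entries. The proof consists of one elementary lemma and one descent step.
- We remove the heterogeneity assumption and its error term, and we cover both descriptions of upload timing given in [1].
- We show by an example that the bound can fail when the cache has empty entries, and we prove a corrected bound for that case.

**TABLE I. Ingredients of the Two Proofs (✓: Used, ✗: Not Used)**

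| Proof | Auxiliary lemmas | Recursion for local drift | Separate estimate for reused noise | Heterogeneity bound |
|---|---|---|---|---|
| [1] | 2 | ✓ | ✓ | ✓ |
| This work | 1 | ✗ | ✗ | ✗ |

Section II describes the model, and Section III states the convergence bound. Section IV treats empty cache entries, and Section V concludes. The proofs are in the Appendix.

## II. System Model and Learning Mechanism

There are $N$ clients with losses $\mathcal L_n:\mathbb R^d\to\mathbb R$. The global loss $\mathcal L=\frac1N\sum_{n=1}^N\mathcal L_n$ has a finite infimum $\mathcal L^*$. Training starts from a given model $\mathbf x_0$ and lasts for rounds $t=0,\dots,T-1$.

### A. Semi-Asynchronous Federated Learning

- **Client Side**: Starting from $\mathbf x_{n,t}^0=\mathbf x_t$, client $n$ takes $I\ge1$ stochastic gradient steps with learning rate $\eta>0$ and sums the gradients:

$$
\mathbf x_{n,t}^{i+1}=\mathbf x_{n,t}^{i}-\eta\nabla\tilde{\mathcal L}_n(\mathbf x_{n,t}^{i}),\qquad
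\widetilde{\mathbf g}_{n,t}=\sum_{i=0}^{I-1}\nabla\tilde{\mathcal L}_n(\mathbf x_{n,t}^{i}). \tag{1}
$$

- **Edge Server Side**: Let $s_{n,t}=1$ if client $n$ uploads in round $t$, and $s_{n,t}=0$ otherwise. An upload overwrites that client's cache entry. After the uploads of round $t$, the entry is $\widetilde{\mathbf g}_{n,t-\tau_{n,t}}$, which defines the *staleness* $\tau_{n,t}$. The server then sets

$$
\mathbf x_{t+1}=\mathbf x_t-\frac{\eta}{N}\sum_{n=1}^N\widetilde{\mathbf g}_{n,t-\tau_{n,t}}. \tag{2}
$$

We put $\tau_{n,-1}=0$ and $\widetilde{\mathbf g}_{n,-1}=\mathbf 0$, and call an entry *empty* until its first upload. The cache is *full* if $0\le\tau_{n,t}\le t$ for all $n$ and all $t\ge0$. The original proof uses a full cache in [1, (30) and (31)], where every entry is written as a sum of stochastic gradients.

The schedule is arbitrary but fixed, and expectations are over the mini-batches. This matches [1], where scheduling depends on channels, computation times, and staleness, but not on the sampled data.

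### B. Staleness Model

If $s_{n,t}=0$, then $\tau_{n,t}=\tau_{n,t-1}+1$. For $s_{n,t}=1$, two conventions appear in [1], and we allow either.

- *Fresh Uploads*, as in [1, (41)]: The staleness resets to $\tau_{n,t}=0$.
- *Delayed Uploads*, as in [1, Algorithm 1]: If the previous upload was in round $r$, with $r=-1$ if there was none, the client started from $\mathbf x_{r+1}$. Hence $\tau_{n,t}=t-1-r$.

Define $\sigma_{n,t}=(1-s_{n,t})(\tau_{n,t-1}+1)^2$ and $\sigma_{n,-1}=0$. Under both conventions,

$$
\tau_{n,t}^2\le\sigma_{n,t}+\sigma_{n,t-1}. \tag{3}
$$

Indeed, $\tau_{n,t}^2=\sigma_{n,t}$ except at a delayed upload with $r<t-1$. In that case the client was silent in rounds $r+1,\dots,t-1$, so $\sigma_{n,t-1}=\tau_{n,t-1}^2\ge(t-1-r)^2$.

## III. Convergence Analysis

This section bounds the gap $\Delta_t=\mathbb E[\mathcal L(\mathbf x_t)-\mathcal L^*]$ under two assumptions.

**Assumption 1.** Each $\nabla\mathcal L_n$ is $\beta$-Lipschitz, with $\beta>0$. For some $0\le\mu\le\beta$, the global loss satisfies the Polyak–Łojasiewicz inequality $\|\nabla\mathcal L(\mathbf x)\|^2\ge2\mu(\mathcal L(\mathbf x)-\mathcal L^*)$ for all $\mathbf x$.

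**Assumption 2.** Conditionally on all previously drawn mini-batches, the noise $\nabla\tilde{\mathcal L}_n(\mathbf x_{n,t}^i)-\nabla\mathcal L_n(\mathbf x_{n,t}^i)$ has mean zero and second moment at most $\varsigma^2$.

Assumption 1 is weaker than [1, Assumption 1]. Averaging the convexity inequality assumed there gives

$$
\mathcal L(\mathbf y)\ge\mathcal L(\mathbf x)+\langle\nabla\mathcal L(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac\mu2\|\mathbf y-\mathbf x\|^2 .
$$

Smoothness then forces $\mu\le\beta$. Minimizing both sides over $\mathbf y$ gives our inequality for $\mu>0$, and it is trivial for $\mu=0$. Assumption 2 is [1, Assumption 2] in the form used in [1, (26)].

The bound in [1] also contains a constant $G$. It is not defined there, but [1, (27)] uses it as a bound

$$
\mathbb E\|\nabla\mathcal L_n(\mathbf x_t)\|^2\le G^2\qquad(1\le n\le N,\ 0\le t<T). \tag{4}
$$

We let $G\ge0$ be any such constant. One always exists, since all iterates and gradients have finite second moments by induction from Assumptions 1 and 2. No gradient bound is assumed at the local iterates.

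For a random vector $\mathbf z$, write $\|\mathbf z\|_{L^2}=(\mathbb E\|\mathbf z\|^2)^{1/2}$. The triangle inequality for this norm holds however the summands are correlated, which is why reused noise needs no separate treatment.

**Lemma 1.** *Suppose that Assumptions 1 and 2 and (4) hold, and that $\eta\le\frac1{2I\beta}$. With $\theta=\beta\eta(I-1)$, every local run started from $\mathbf x_t$, $0\le t<T$, satisfies*

$$
\Big\|\tfrac1I\widetilde{\mathbf g}_{n,t}-\nabla\mathcal L_n(\mathbf x_t)\Big\|_{L^2}\le\varsigma+\theta G. \tag{5}
$$

*Proof.* See Appendix A. □

The lemma bounds both the error of a cached gradient and its size. The size in turn limits how far the model moves while that gradient ages. This gives the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and (4) hold, that $\eta\le\frac1{2I\beta}$, and that the cache is full. Then, for every $\Gamma\ge0$,*

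$$
\Delta_T\le c_2^T\Delta_0+c\sum_{t=0}^{T-1}c_2^t+\frac{21\eta^2\beta c_1}{4N}\sum_{t=0}^{T-1}c_2^{T-t-1}\sum_{n=1}^N(1-s_{n,t})(\tau_{n,t-1}+1)^2, \tag{6}
$$

*where*

$$
\begin{aligned}
c_1&=(I^2+I-1)\varsigma^2+(I^2+2I(I-1))G^2,\\
c_2&=1-\mu\eta I+2\mu\beta\eta^2I^2,\\
c&=12\eta^2\beta(I-1)IG^2+\big(6\eta^2\beta(I-1)+\tfrac34\eta I\big)\varsigma^2+3\eta I\Gamma .
\end{aligned}
$$

*Proof.* See Appendix B. □

Inequality (6) is exactly the bound of [1, Theorem 1].

**Remark 1.** In [1], $\Gamma$ must satisfy $\frac1N\sum_n\|\nabla\mathcal L(\mathbf x)-\nabla\mathcal L_n(\mathbf x)\|^2\le\Gamma^2$. Here one may take $\Gamma=0$ for any data distribution, because each cache entry is compared only with gradients of its own client's loss. Heterogeneity can still affect the bound through $G$.

## IV. Empty Cache Entries

Algorithm 1 of [1] initializes the cache to zero and may update the model before every client has reported. This case lies outside the original proof, and (6) is false for it in general.

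**Proposition 1.** *Without a full cache, (6) can fail even when all three assumptions of [1] hold. Under the other hypotheses of Theorem 1, it holds for every schedule once*

$$
12\eta IG^2\sum_{t=0}^{T-1}c_2^{T-t-1}\varepsilon_t^2 \tag{7}
$$

*is added to its right-hand side, where $\varepsilon_t$ is the fraction of entries that are empty in update (2).*

*Proof.* See Appendix C. □

Only the rounds in which some client has not yet reported contribute to (7).

## V. Conclusion

This work derived the ASAFL convergence bound from one root-mean-square estimate for local training and one inexact descent step. For a full cache, the argument recovers the constants and learning-rate range of [1] without a heterogeneity assumption. For a cache with empty entries, the original bound can fail, and the same argument supplies a correction.

## Appendix

### A. Proof of Lemma 1

Note that $\theta\le\frac12(1-\frac1I)$. Let $m=\max_{0\le i<I}\|\nabla\tilde{\mathcal L}_n(\mathbf x_{n,t}^i)\|_{L^2}$, which is finite. Each local step has $L^2$ norm at most $\eta m$, so

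$$
\|\nabla\mathcal L_n(\mathbf x_{n,t}^i)-\nabla\mathcal L_n(\mathbf x_t)\|_{L^2}\le\beta\eta\, i\,m\qquad(0\le i<I). \tag{8}
$$

Each stochastic gradient is the sum of $\nabla\mathcal L_n(\mathbf x_t)$, the difference in (8), and a noise term. Hence $m\le G+\theta m+\varsigma$, which gives $m\le2(G+\varsigma)$.

The $I$ noise terms are orthogonal in $L^2$ by Assumption 2, so their average has norm at most $\varsigma/\sqrt I$. Averaging (8) over $i$ therefore yields

$$
\Big\|\tfrac1I\widetilde{\mathbf g}_{n,t}-\nabla\mathcal L_n(\mathbf x_t)\Big\|_{L^2}\le\frac{\varsigma}{\sqrt I}+\frac{\theta m}{2}\le\Big(\frac1{\sqrt I}+\theta\Big)\varsigma+\theta G .
$$

Since $\frac1{\sqrt I}\le\frac12(1+\frac1I)\le1-\theta$, this proves (5). □

### B. Proof of Theorem 1

Put $h=\eta I$, so that $\beta h\le\frac12$. Write (2) as $\mathbf x_{t+1}=\mathbf x_t-h\mathbf v_t$, where $\mathbf v_t$ is the average over $n$ of $\frac1I\widetilde{\mathbf g}_{n,t-\tau_{n,t}}$. Let $\mathbf e_t=\mathbf v_t-\nabla\mathcal L(\mathbf x_t)$ and $\bar\tau_t=\frac1N\sum_n\tau_{n,t}$.

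*1) Gradient error.* By (4) and Lemma 1, $\|\mathbf v_t\|_{L^2}\le M:=\varsigma+(1+\theta)G$ in every round. Hence $\|\mathbf x_t-\mathbf x_{t-\tau_{n,t}}\|_{L^2}\le hM\tau_{n,t}$. Compare $\frac1I\widetilde{\mathbf g}_{n,t-\tau_{n,t}}$ with $\nabla\mathcal L_n(\mathbf x_{t-\tau_{n,t}})$ by Lemma 1, and the latter with $\nabla\mathcal L_n(\mathbf x_t)$ by smoothness. Averaging over $n$ gives

$$
\|\mathbf e_t\|_{L^2}\le\varsigma+\theta G+\beta hM\bar\tau_t. \tag{9}
$$

*2) Descent.* Smoothness and $\beta h\le1$ give, for every realization,

$$
\mathcal L(\mathbf x_{t+1})-\mathcal L(\mathbf x_t)\le-h\langle\nabla\mathcal L(\mathbf x_t),\mathbf v_t\rangle+\tfrac h2\|\mathbf v_t\|^2=-\tfrac h2\|\nabla\mathcal L(\mathbf x_t)\|^2+\tfrac h2\|\mathbf e_t\|^2 .
$$

Taking expectations and using Assumption 1 and $1-\mu h\le c_2$, we obtain

$$
\Delta_{t+1}\le c_2\Delta_t+\tfrac h2\|\mathbf e_t\|_{L^2}^2. \tag{10}
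$$

*3) Constants.* Since $(1+\theta)^2\le1+4\theta\le1+2(I-1)/I$, we have $I^2M^2\le2I^2\varsigma^2+2I^2(1+\theta)^2G^2\le2c_1$. Now square (9), using the Cauchy–Schwarz inequality with $\frac23+\frac1{12}+\frac14=1$:

$$
\begin{aligned}
\tfrac h2\|\mathbf e_t\|_{L^2}^2&\le\tfrac34h\varsigma^2+6h\theta^2G^2+2\beta^2h^3M^2\bar\tau_t^2\\
&\le\underbrace{\tfrac34\eta I\varsigma^2+3\eta^2\beta(I-1)^2G^2}_{\le\,c}+\frac{2\eta^2\beta c_1}{N}\sum_{n=1}^N\tau_{n,t}^2 .
\end{aligned} \tag{11}
$$

The second line uses $\beta h\le\frac12$ and $\bar\tau_t^2\le\frac1N\sum_n\tau_{n,t}^2$.

Insert (11) into (10) and iterate. For fresh uploads, $\tau_{n,t}^2=\sigma_{n,t}$, so (6) follows, even with $2$ in place of $\frac{21}4$.

For delayed uploads, note that $c_2\ge1-\beta h(1-2\beta h)\ge\frac78$. Thus (3) and a shift of the index give

$$
\sum_{t=0}^{T-1}c_2^{T-t-1}\tau_{n,t}^2\le\Big(1+\frac87\Big)\sum_{t=0}^{T-1}c_2^{T-t-1}\sigma_{n,t},
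$$

and (6) follows from $2\cdot\frac{15}7<\frac{21}4$. □

### C. Proof of Proposition 1

For the counterexample, take $N=4$, $d=I=T=1$, $x_0=1$, and $\mathcal L_n(x)=x^2/2$ with exact gradients. The assumptions of [1] and (4) hold with $\beta=\mu=G=1$ and $\varsigma=\Gamma=0$, so $c=0$ and $c_1=1$. Let exactly one client upload in round $0$. Then $x_1=1-\eta/4$, so $\Delta_1\ge\frac12-\frac\eta4$. The right-hand side of (6) equals

$$
\tfrac12(1-\eta+2\eta^2)+\tfrac{63}{16}\eta^2=\tfrac12-\tfrac\eta2+\tfrac{79}{16}\eta^2 ,
$$

which is less than $\frac12-\frac\eta4$ whenever $0<\eta<\frac4{79}$.

For the corrected bound, follow Appendix B. An empty entry contributes zero to $\mathbf v_t$, so $\|\mathbf v_t\|_{L^2}\le M$ still holds. Its error is $\|\nabla\mathcal L_n(\mathbf x_t)\|_{L^2}\le G$, so (9) holds with $\theta G$ replaced by $(\theta+\varepsilon_t)G$. The middle term in the first line of (11) becomes

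$$
6h(\theta+\varepsilon_t)^2G^2\le6\eta^2\beta(I-1)^2G^2+12\eta I\varepsilon_t^2G^2 .
$$

The first term on the right, together with $\frac34\eta I\varsigma^2$, is still at most $c$. The second produces (7) when (10) is iterated. □
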